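\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17.5cm,25cm},centering]{geometry}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\expectation}{\mathbb{E}}
\newcommand{\mbeta}{\mathbf{Boojum}}
\newcommand\inner[2]{\langle{#1},{#2}\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The conjugate prior for the Dirichlet distribution is tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
This note shows that the conjugate prior of the $K$-dimensional Dirichlet distribution, whenever it is proper, can be normalised in time linear in $K$ up to logarithmic factors, and then sampled exactly in $O(K)$ expected operations per draw. The same holds for the posterior of the Dirichlet-multinomial model, with the size of the problem in place of $K$ in the first bound.
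\end{abstract}

\section{Basic definitions}
The construction of Diaconis and Ylvisaker~\cite{dy} gives the Dirichlet distribution a conjugate prior. Andreoli~\cite{andreoli} named it $\mbeta$ and determined exactly when it is proper. To use it, one must be able to integrate and simulate it, and in that respect it has been regarded as intractable~\cite{thommen}. We solve both problems for all proper parameters, and for the posteriors obtained from count data.

Throughout, $K\geq2$. A point $x\in\mathbb{R}_+^K$ is written $x=st$, where $s=\sum_kx_k$ and $t$ lies in the simplex $\mathcal{T}$, so that $\dd x=s^{K-1}\dd s\,\dd t$. We write $\mathcal{B}(x)\triangleq\prod_k\Gamma(x_k)/\Gamma(s)$ and $\Psi\triangleq(\log\Gamma)'$. Unless stated otherwise, $k$ ranges over $1{:}K$.
\begin{definition}
The distribution $\mbeta(m,r)$ has density $\mathcal{B}(x)^{-m}e^{-\inner{r}{x}}/Z(m,r)$ on $\mathbb{R}_+^K$. Its energy and its margin are
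\[
E(t)\triangleq\inner{r}{t}+m\sum_kt_k\log t_k
\hspace{1.5cm}
\delta\triangleq\min_{\mathcal{T}}E=
\begin{cases}-m\log\sum_ke^{-r_k/m}&\text{if }m>0\\ \min_kr_k&\text{if }m\leq0\end{cases}
\]
\end{definition}
In this notation, Theorem~1 of~\cite{andreoli} says that $\mbeta(m,r)$ is proper if and only if $m>-1$ and $\delta>0$.

In many applications, such as language modelling~\cite{mackay}, the Dirichlet variables are observed only through multinomial counts. We enlarge the class to cover that case. A \emph{factor of order $n$} is a function $P=e^F$, where $F$ is holomorphic on $\Re x>0$, is real on $\mathbb{R}_+$, satisfies $F(0^+)=0$ and $|F'(x)|\leq n/(1+|x|)$, and can be evaluated in $O(1+n)$ operations. For $j\geq1$, the functions $(1+x/j)^{\pm1}$ have order $2$, and orders add under multiplication.
\begin{definition}
An extended $\mbeta$ distribution has density $p/Z$, where $Z\triangleq\int p(x)\dd x$ and
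\[
p(x)\triangleq\mathcal{B}(x)^{-m}e^{-\inner{r}{x}}\;s^{b_0}P_0(s)\prod_kx_k^{b_k}P_k(x_k)
\]
Here, for $k=0{:}K$, $b_k$ is real and $P_k$ is a factor of order $n_k$. Its weight is $W\triangleq\sum_{k=0}^KW_k$, where $W_k\triangleq1+|m|+|b_k|+n_k$. It is admissible if
\[
\delta>0
\hspace{1.2cm}
\forall k\;\;\alpha_k\triangleq m+1+b_k>0
\hspace{1.2cm}
\alpha_*\triangleq\alpha_0+\sum_k\alpha_k>0\quad\text{where }\alpha_0\triangleq b_0-m
\]
\end{definition}
The admissible distributions include every proper $\mbeta(m,r)$. With $m=0$, they also include the two usual priors: independent Gamma distributions on the $x_k$, and a Gamma distribution on $s$ with an independent Dirichlet distribution on $t$.
\begin{lemma}
\label{lem:closure}
Let $x$ have an admissible prior of weight $W$. Given $x$, observe independently $N$ vectors from $\mathbf{Dirichlet}(x)$, and Dirichlet-multinomial count vectors with parameter $x$ containing $T$ items in all. The posterior is admissible, its weight is at most $W+O(NK+T)$, and its $\delta,\alpha_1,\ldots,\alpha_K$ are at least those of the prior.
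\end{lemma}
\begin{proof}
A Dirichlet observation $y$ replaces $(m,r)$ by $(m+1,r-\log y)$. This adds $\sum_kt_k\log(t_k/y_k)\geq0$ to $E(t)$, adds $1$ to each $\alpha_k$, and adds $K-1$ to $\alpha_*$. A count vector $c\neq0$ of total $|c|$ multiplies $p$ by $\prod_k(x_k)_{c_k}/(s)_{|c|}$, where $(x)_n=(n-1)!\,x\prod_{j=1}^{n-1}(1+x/j)$ for $n\geq1$. This lowers $b_0$ by $1$, raises $b_k$ by $1$ whenever $c_k>0$, and adds at most $4|c|$ to the sum of the orders.
\end{proof}

\section{Study of complexity}
We use the real-number model customary in random variate generation~\cite{devroye}. Arithmetic, comparisons, integer parts, elementary functions, $\log\Gamma$ and uniform variates cost one operation each. Section~\ref{sec:large} also uses $\Psi$, $\Psi'$, the inverse of $\Psi$, and $\log\Gamma$ at complex points. For an accuracy $0<\varepsilon<1$, let
\[
L\triangleq\log\Big(W+\max_kr_k+\max_k\frac{1}{\alpha_k}+\frac{1}{\delta}+\frac{1}{\varepsilon}\Big)
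\]
For $\mbeta(m,r)$ itself, $W=(K+1)(1+|m|)$ and $\alpha_k=m+1$. All the implied constants below are absolute.
\begin{theorem}
\label{thm:boojum}
For every proper $\mbeta(m,r)$, a deterministic algorithm computes $Z(m,r)$ with relative error at most $\varepsilon$ in $O(KL^9)$ operations. After a set-up of the same cost, with $\varepsilon=\frac12$, independent samples with exactly that distribution are generated in $O(K)$ expected operations each.
\end{theorem}
\begin{theorem}
\label{thm:extended}
Every admissible distribution is proper, and a deterministic algorithm computes $Z$ with relative error at most $\varepsilon$ in $O(WL^8)$ operations. After a set-up of the same cost, with $\varepsilon=\frac12$, independent samples with exactly the density $p/Z$ are generated in $O(K)$ expected operations each.
\end{theorem}
The cost of a draw is proportional to the size of the output, whatever the amount of data and however close the parameters are to the boundary of properness. Marginal likelihoods, predictive probabilities and individual posterior moments are ratios of two normalising constants. By Lemma~\ref{lem:closure}, each is therefore obtained in time nearly linear in the weight of the prior plus the size $NK+T$ of the raw data. The powers of $L$ are not optimised and no implementation is reported. Priors with polynomial tails, which have $\delta=0$, are not covered.

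We know of no earlier exact sampler or high-precision integrator with comparable guarantees. The approximation of $Z(m,r)$ in~\cite{andreoli} combines a grid convolution with a Monte Carlo average and has no error bound. In~\cite{thommen}, the distribution is replaced by its mode. For count data, \cite{he,hamura} construct Markov chains, and~\cite{wang} obtains closed forms when all the $x_k$ are constrained to be equal, with a Markov chain otherwise. General methods for log-concave functions apply to $\mbeta(m,r)$ when $m\geq0$; that of~\cite{kook}, for example, integrates with $\tilde O(K^{3.5}+K^3/\varepsilon^2)$ evaluations. But log-concavity fails when $-1<m<0$, and in general with count data.

Our proof merges blocks of coordinates along a binary tree, as in the convolution trees used for discrete variables~\cite{tarlow,serang}. The main point is the following, with logarithmic factors ignored. The integral over a block of weight $W$ may vary at rate $W$ in $\log s$, but it has no peak narrower than $W^{-1/2}$. As a result, $\sqrt W$ polynomial pieces describe it with small \emph{relative} error, and each of its values needs only $\sqrt W$ quadrature nodes. Theorem~\ref{thm:extended} collects Lemmas~\ref{lem:Z} and~\ref{lem:sample}. Theorem~\ref{thm:boojum} follows from it when $m=O(L)$, and from Lemma~\ref{lem:large} otherwise.

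The letters $C,c$ denote positive absolute constants which may change from line to line; numbered constants are fixed. All are effective, so the algorithms may use them. Since $L$ can be increased by decreasing $\varepsilon$, we assume that it exceeds a suitable constant. We use two classical facts.
\begin{itemize}
\item \emph{Trapezoidal rule} (Theorem~5.1 in~\cite{tw}). Let $f$ be holomorphic in $|\Im z|<a$ and tend to $0$ uniformly at infinity there, with $\int|f(z+i\theta)|\dd z\leq M$ for $|\theta|<a$. Then $\frac{a}{d}\sum_{j\in\mathbb{Z}}f(\frac{ja}{d})$ differs from $\int f$ by at most $2M/(e^{2\pi d}-1)$.
\item \emph{Chebyshev interpolation} (from Theorems~4.2 and~8.1 in~\cite{atap}). Let $f$ be holomorphic and bounded by $M$ on the disc $|u-v|\leq2l$, and known within $\eta$ at the $d+1$ Chebyshev points of $[v-l,v+l]$. The Chebyshev expansion of the interpolant is computed in $O(d^2)$ operations. Truncated at any degree $n\leq d$, it is within $CM2^{-n}+Cd\eta$ of $f$ on that interval.
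\end{itemize}

\section{Regularity of the partial integrals}
\subsection{Integration over a block}
Fix an admissible distribution. As in~\cite{andreoli}, we separate the energy from the slowly varying part of $\Gamma$. Let $\omega(x)\triangleq\Gamma(1+x)e^xx^{-x}$ and
\[
\ell_k(u)\triangleq\log P_k(e^u)-m\log\omega(e^u)
\hspace{1.5cm}
\ell_0(u)\triangleq\log P_0(e^u)+m\log\omega(e^u)
\]
With $h_k(u)\triangleq\exp(\alpha_ku+\ell_k(u))$ for $k=0{:}K$, substituting $\Gamma(x)=\omega(x)x^{x-1}e^{-x}$ gives
\begin{equation}
\label{eqn:factorised}
p(x)\dd x=h_0(\log s)\,e^{-sE(t)}\prod_kh_k(\log x_k)\frac{\dd x_k}{x_k}
\end{equation}
On the half-plane $\Re x>0$, the function $x(\log\omega)'(x)=x(\Psi(1+x)-\log x)$ is $O(\sqrt{|x|})$ near $0$, and is bounded by Stirling's formula. Hence, for $k=0{:}K$, we have on the strip $|\Im u|<\frac\pi2$
\begin{equation}
\label{eqn:leaf}
|\ell_k'(u)|\leq CW_k\min(1,e^{\Re u/2})
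\hspace{1.5cm}
\ell_k(-\infty)=0
\end{equation}
Cauchy's estimate gives $|\ell_k''|\leq CW_k$ on $|\Im u|\leq1$. Since $\ell_k$ is real on the real axis, Taylor's formula gives, for real $u$ and $|\theta|\leq1$,
\begin{equation}
\label{eqn:leaf-strip}
|h_k(u+i\theta)|\leq e^{CW_k\theta^2}h_k(u)
\end{equation}

A \emph{block} is a non-empty subset $A$ of $1{:}K$. Let $\mathcal{T}_A$ be its simplex, $E_A$ the restriction of $E$ to it, and $\delta_A\triangleq\min E_A$. Note that $0<\delta\leq\delta_A\leq e^L$. Let $W_A$ and $\alpha_A$ be the sums of the $W_k$ and of the $\alpha_k$ over $A$, and $\mathcal{B}_A\triangleq\mathcal{B}((\alpha_k)_{k\in A})$. Define
\begin{equation}
\label{eqn:block}
h_A(u)\triangleq\int_{\mathcal{T}_A}\exp\big(-e^u(E_A(t)-\delta_A)\big)\prod_{k\in A}\frac{h_k(u+\log t_k)}{t_k}\,\dd t
\end{equation}
so that $h_{\{k\}}=h_k$. By Equation~(\ref{eqn:factorised}), the unnormalised density of $u=\log s$ is
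\begin{equation}
\label{eqn:root}
\rho(u)\triangleq h_0(u)\,h_{1:K}(u)\exp(-\delta e^u)
\hspace{1.5cm}
Z=\int_{\mathbb{R}}\rho(u)\dd u
\end{equation}
We also allow $A=\{0\}$, with $h_A=h_0$ and $\mathcal{B}_A=1$.
\begin{lemma}
\label{lem:regular}
The function $h_A$ is holomorphic on $|\Im u|<\frac\pi2$. There is a constant $C_1\geq1$ such that, with $\Lambda_A\triangleq C_1LW_A$, the following hold for real $u$ and $|\theta|\leq1$.
\begin{itemize}
\item[(i)] For all $u$: $\;(\log h_A)'(u)\leq CW_A$ and $|h_A(u+i\theta)|\leq e^{CW_A\theta^2}h_A(u-\theta^2)$.
\item[(ii)] For $u\leq8L$: $\;|(\log h_A)'(u)|\leq\Lambda_A$, $\;|h_A(u+i\theta)|\leq e^{\Lambda_A\theta^2}h_A(u)$ and $(\log h_A)''(u)\geq-2\Lambda_A$.
\item[(iii)] For $u\leq0$: $\;|\log h_A(u)-\alpha_Au-\log\mathcal{B}_A|\leq e^{CL+u/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
For singletons, everything follows from Equations~(\ref{eqn:leaf}) and~(\ref{eqn:leaf-strip}). Otherwise, the integrand in Equation~(\ref{eqn:block}) is dominated by a multiple of $\prod_kt_k^{\alpha_k-1}$, locally uniformly in the strip, which gives holomorphy. Let $X\triangleq e^u(E_A(t)-\delta_A)\geq0$, and let $\expectation$ refer to the probability on $\mathcal{T}_A$ proportional to that integrand. Then
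\begin{equation}
\label{eqn:derivative}
(\log h_A)'(u)=O(W_A)-\expectation[X]
\end{equation}
which gives the first part of (i). The second part follows from $|h_k(v+i\theta)|\leq e^{CW_k\theta^2}h_k(v-\theta^2)$ and $\cos\theta\geq e^{-\theta^2}$. Assertion (iii) follows from Equation~(\ref{eqn:leaf}) and $X\leq e^{CL+u}$.

For (ii), we first show that
\begin{equation}
\label{eqn:crude}
|\log h_A(u)-\alpha_Au|\leq CLW_A\hspace{1cm}\text{for }u\leq8L
\end{equation}
Since $|\ell_k|\leq CLW_k$ on that half-line, it suffices to bound $\int e^{-X}\prod_kt_k^{\alpha_k-1}\dd t$ on both sides. As $\alpha_k\geq e^{-L}$, it is at most $\mathcal{B}(e^{-L},\ldots,e^{-L})\leq2e^{L|A|}$. For the lower bound we shrink the simplex, as in~\cite{andreoli}. Let $t^*$ minimise $E_A$, let $\kappa\triangleq e^{-20L}$, and restrict to the points $t=(1-\kappa)t^*+\kappa t'$ with $t'\in\mathcal{T}_A$. Since $v\log v$ is H\"older of exponent $\frac12$ on $[0,1]$, we have there $X\leq Ce^{9L}\sqrt\kappa\leq1$. Also $t_k^{\alpha_k-1}\geq(\kappa t'_k)^{\alpha_k}$. As $\alpha_A+|A|\leq2W_A$, the integral is at least
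\[
e^{-1}\kappa^{\alpha_A+|A|-1}\,\mathcal{B}((1+\alpha_k)_{k\in A})\geq e^{-CLW_A}
\]
This proves Equation~(\ref{eqn:crude}). Combining it with Jensen's inequality, we get
\[
e^{CLW_A}\geq\frac{h_A(u-\log2)}{h_A(u)}\geq e^{-CW_A}\,\expectation[e^{X/2}]\geq e^{-CW_A+\expectation[X]/2}
\]
Hence $\expectation[X]\leq CLW_A$, and Equation~(\ref{eqn:derivative}) gives the first bound of (ii). With (i), it yields the second. The third follows from the second by letting $\theta\to0$ in $\log|h_A(u+i\theta)|=\log h_A(u)-\frac{\theta^2}{2}(\log h_A)''(u)+o(\theta^2)$.
\end{proof}

\subsection{Merging two blocks}
Let $A$ be the disjoint union of two blocks $B,B'$. Write the share of $B$ in the sum over $A$ as $\tau\triangleq1/(1+e^{-w})$, and let
\[
D(w)\triangleq\tau\delta_B+(1-\tau)\delta_{B'}+m\big(\tau\log\tau+(1-\tau)\log(1-\tau)\big)-\delta_A
\]
For $t=(\tau t',(1-\tau)t'')$, we have $E_A(t)-\delta_A=\tau(E_B(t')-\delta_B)+(1-\tau)(E_{B'}(t'')-\delta_{B'})+D(w)$. Hence $\inf D=0$. The map $(u,w)\mapsto(u+\log\tau,u+\log(1-\tau))$ preserves the Lebesgue measure, so
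\begin{equation}
\label{eqn:merge}
h_A(u)=\int_{\mathbb{R}}h_B(u+\log\tau)\,h_{B'}(u+\log(1-\tau))\exp(-e^uD(w))\,\dd w
\end{equation}
We have $D'(w)=\tau(1-\tau)(mw+\delta_B-\delta_{B'})$. When $m>0$ and $u$ is large, the integrand has a very narrow peak at the zero $w^*\triangleq(\delta_{B'}-\delta_B)/m$ of $D$. We widen it by the change of variable
\[
w(z)\triangleq w^*+\operatorname{arsinh}\big(\gamma\sinh(z-w^*)\big)
\hspace{1cm}\text{where}\hspace{1cm}
\gamma\triangleq\min\big(1,(me^{8L-|w^*|})^{-1/2}\big)
\]
When $m\leq0$, take $w^*=0$ and $\gamma=1$. In all cases, either $w(z)=z$, or $|w^*|\leq9L$ and $\gamma\geq e^{-5L}$. With $\tau$ now evaluated at $w(z)$ and $G(z)\triangleq D(w(z))$, Equation~(\ref{eqn:merge}) becomes $h_A(u)=\int J(u,z)\dd z$, where
\[
J(u,z)\triangleq\Phi(u,z)\exp(-e^uG(z))
\hspace{1.2cm}
\Phi(u,z)\triangleq h_B(u+\log\tau)\,h_{B'}(u+\log(1-\tau))\,w'(z)
\]
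\begin{lemma}
\label{lem:energy}
On $|\Im z|\leq1$, we have $|\tau|,|1-\tau|\leq1$, and the functions $\log w'$, $\log\tau$, $\log(1-\tau)$ of $z$ are holomorphic with first and second derivatives bounded by $C$. For real $z$ and complex $\zeta$ with $|\zeta-z|\leq\frac12$,
\[
|G''(\zeta)|\leq C(G(z)+e^{-8L})
\]
\end{lemma}
\begin{proof}
The function $\sinh$ maps the strip $|\Im z|<\frac\pi2$ conformally onto the plane slit along $\pm i[1,\infty)$, a domain which is stable under multiplication by $\gamma$. Hence $w$ is an injective holomorphic map of the strip into itself. By Koebe's distortion theorem, $|w''/w'|\leq C$ on $|\Im z|\leq\frac32$. For real $z$, with $y\triangleq|w(z)-w^*|$,
\[
w'(z)^2=\frac{\gamma^2+\sinh^2y}{1+\sinh^2y}
\hspace{1cm}\text{hence}\hspace{1cm}
w'(z)\leq\min(1,\gamma+y)
\]
When $|\Im w|<\frac\pi2$, we have $|\tau|,|1-\tau|\leq1$ and $|\tau(1-\tau)|\leq e^{-|\Re w|}$. The derivatives of $\log\tau$ and $\log(1-\tau)$ are $(1-\tau)w'$ and $-\tau w'$, so the first assertion follows by Cauchy's estimate.

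By the same estimate, it remains to show $|G'(\zeta)|\leq C(G(z)+e^{-8L})$ for $|\zeta-z|\leq1$. Write $w,w'$ for the values at $z$. On that disc, $|w'(\zeta)|\leq Cw'$ and $|w(\zeta)-w|\leq Cw'$.
\begin{itemize}
\item
If $m\leq0$, then $|G'(\zeta)|\leq Ce^{-|w|}(|\delta_B-\delta_{B'}|+|m|(1+|w|))$. By symmetry, assume $\delta_A=\delta_{B'}\leq\delta_B$. Then $D(w)$ is $\tau(\delta_B-\delta_{B'})$ plus $|m|$ times the entropy of $(\tau,1-\tau)$. That entropy is at least $ce^{-|w|}(1+|w|)$, and $\tau\geq\frac12e^{-|w|}$. Hence $|G'(\zeta)|\leq CG(z)$.
\item
If $m>0$, then $|G'(\zeta)|\leq Cme^{-|w|}(y+w')w'$. Integrating $|D'|$ over the segment of length $\frac12\min(1,y)$ going from $w$ towards $w^*$ gives $G(z)\geq cme^{-|w|}y\min(1,y)$. Hence $|G'(\zeta)|\leq CG(z)$ when $y\geq\gamma$. When $y<\gamma$, we get $|G'(\zeta)|\leq Cme^{-|w^*|}\gamma^2\leq Ce^{-8L}$.\qedhere
\end{itemize}
\end{proof}
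\begin{lemma}
\label{lem:quadrature}
There are constants $c_1\leq\frac12$ and $C_2$ with the following properties. Let $\Lambda\triangleq\Lambda_A$, $a\triangleq c_1\Lambda^{-1/2}$, $d\geq L$ and $z_j\triangleq ja/d$. On the half-plane $u\leq8L$:
\begin{itemize}
\item[(i)] For $z,z'\leq-C_2d$, we have $J(u,z)=J(u,z')\,e^{\alpha_B(z-z')}(1+O(e^{-d}))$. For $z,z'\geq C_2d$, the same holds with $-\alpha_{B'}$ in place of $\alpha_B$.
\item[(ii)] $\frac{a}{d}\sum_{j\in\mathbb{Z}}J(u,z_j)=h_A(u)(1+O(e^{-d}))$.
\item[(iii)] On any rectangle with sides parallel to the axes and of length at most $a$, $\log J(u,z)$ is at most $C$ plus the bilinear interpolant of the values of $\log J(u-1/\Lambda,z)$ at the corners.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $z\leq-C_2d$, the quantities $w(z)-z+\log\gamma$, $\log w'(z)$ and $\tau$ are all $O(e^{CL-|z|})$. Moreover, $\log\tau=w+O(\tau)$ and $|D(w)-D(-\infty)|\leq e^{CL}\sqrt\tau$. Apply Lemma~\ref{lem:regular}(iii) to $B$ and Lemma~\ref{lem:regular}(ii) to $B'$. We find that $\log J(u,z)-\alpha_Bz$ is within $e^{CL-|z|/2}$ of a function of $u$ alone, and this is at most $e^{-d}$ for $C_2$ large enough. The other side is symmetric.

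(ii) By Lemma~\ref{lem:energy}, replacing a real $z$ by $z+i\theta$ moves the arguments of $h_B$ and $h_{B'}$ by $O(\theta^2)$ horizontally and $O(\theta)$ vertically, and keeps their real parts below $8L$. It changes $\log|w'|$ by $O(\theta^2)$. Since $\Lambda=\Lambda_B+\Lambda_{B'}$, Lemma~\ref{lem:regular}(ii) gives, for $|\theta|\leq c$,
\begin{equation}
\label{eqn:phi}
|\Phi(u,z+i\theta)|\leq e^{C\Lambda\theta^2}\Phi(u,z)
\hspace{1cm}
|\partial_u\log\Phi|\leq\Lambda
\hspace{1cm}
\partial_u^2\log\Phi,\;\partial_z^2\log\Phi\geq-C\Lambda
\end{equation}
where the bound on $\partial_z^2$ comes from letting $\theta\to0$ in the first one. By Lemma~\ref{lem:energy} again, $\Re G(z+i\theta)\geq(1-C\theta^2)G(z)-Ce^{-8L}$. For $c_1$ small enough, $1-Ca^2\geq e^{-1/\Lambda}$. Hence
\[
|J(u,z+i\theta)|\leq CJ(u-1/\Lambda,z)\hspace{1cm}\text{for }|\theta|\leq a
\]
The right-hand side tends to $0$ at infinity by (i), and its integral is $Ch_A(u-1/\Lambda)\leq eCh_A(u)$. The bound for the trapezoidal rule applies.

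(iii) By Equation~(\ref{eqn:phi}), applied in each variable in turn, $\log\Phi$ exceeds its bilinear interpolant by at most $C\Lambda a^2\leq C$. Let $\bar G(z)$ and $\bar e(u)$ be the chords of $G$ and of $e^u$ over the sides of the rectangle. Lemma~\ref{lem:energy}, used at the point where $G$ is smallest, gives $G\geq(1-Ca^2)\bar G-Ce^{-8L}$. Likewise, $e^u\geq(1-Ca^2)\bar e(u)$. For $c_1$ small enough, we get $e^uG(z)\geq e^{-1/\Lambda}\bar e(u)\bar G(z)-C$, and $\bar e\bar G$ is the bilinear interpolant of $e^uG$. Finally, $\log\Phi(u,z)\leq\log\Phi(u-1/\Lambda,z)+1$ at each corner.
\end{proof}

\section{Numerical computation}
\subsection{Tabulation of the partial integrals}
Let $d\geq L$ be an integer. By Lemma~\ref{lem:regular}(iii), there is a constant $C_3$ such that $h_A(u)=\mathcal{B}_Ae^{\alpha_Au}(1+O(e^{-d}))$ for $u\leq u_-\triangleq-C_3d$. Above $u_-$ we store a table. Since $(\log h_A)''$ is controlled on one side only, the cells of the table must be chosen adaptively. Their number is bounded by the classical square-root estimate for piecewise affine approximation of a convex function (see, e.g., its use for annealing schedules in~\cite{svv}).
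\begin{lemma}
\label{lem:table}
Let $\Lambda\triangleq\Lambda_A$, $a\triangleq c_1\Lambda^{-1/2}$, $0\leq U\leq8L-1$ and $2^{-d}\leq\eta\leq\frac1{10}$. Assume $h_A$ can be evaluated on $[u_--1,U+1]$ with relative error $\eta$. With $O(d^2\sqrt\Lambda)$ evaluations and $O(d^3\Lambda)$ other operations, one builds a table such that:
\begin{itemize}
\item[(i)] $[u_-,U]$ is divided into $O(d\sqrt\Lambda)$ cells of length at most $a$, each carrying an affine function $\lambda$ with $|\log h_A-\lambda|\leq C$ on the cell;
\item[(ii)] for any $u\leq U$ and $1\leq n\leq d$, the table returns $h_A(u)$ with relative error $C2^{-n}+Cd\eta$ in $O(n)$ operations.
\end{itemize}
\end{lemma}
\begin{proof}
Start from equal cells of length between $a/2$ and $a$. For a cell $[v-l,v+l]$, let $\Delta f\triangleq f(v-2l)-2f(v)+f(v+2l)$. Three evaluations give $\Delta\log h_A$ within $1$. If the computed value exceeds $2$, bisect the cell and repeat on each half.

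By Lemma~\ref{lem:regular}(ii), $\phi(u)\triangleq\log h_A(u)+\Lambda u^2$ is convex, and $\phi'$ increases by $O(d\Lambda)$ over the whole range. A bisected cell satisfies
\[
1<\Delta\log h_A\leq\Delta\phi\leq2l\,\big(\phi'(v+2l)-\phi'(v-2l)\big)
\]
The doubled cells $[v-2l,v+2l]$ of a given length overlap at most twice. Hence $O(ld\Lambda)$ cells of half-length $l$ are bisected. Summing over the dyadic values $l\leq a$ gives $O(d\sqrt\Lambda)$ cells in all. Also $\Delta\log h_A\leq4l\Lambda$, so no cell is shorter than $c/\Lambda$. An index array of size $O(d\Lambda)$ therefore locates the cell of any point in constant time.

On a final cell, $\Delta\phi\leq3+8\Lambda l^2\leq C$. On the doubled cell, the convex function $\phi$ is within $\Delta\phi$ of its chord. Hence $\log h_A$ is within $C$ of the affine function $\lambda$ which interpolates its computed values at $v\pm2l$. This proves (i). By Lemma~\ref{lem:regular}(ii), $h_Ae^{-\lambda}$ is bounded by $C$ on the disc $|u-v|\leq2l$, and it is at least $c$ on the cell. Storing its Chebyshev interpolant of degree $d$ gives (ii).
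\end{proof}
Now fix a balanced binary tree of blocks with root $1{:}K$ and singleton leaves. Its depth is at most $2L$. Take $d\triangleq\lceil C_4L\log L\rceil$, with $C_4$ large enough.
\begin{lemma}
\label{lem:tree}
In $O(WL^8)$ operations, one builds tables for $h_0$ and for all the nodes of the tree. They are valid at least for $u\leq5L$, with relative error $C2^{-n}+e^{-3L}$ in Lemma~\ref{lem:table}(ii).
\end{lemma}
\begin{proof}
Proceed from the leaves upwards, with $U=5L+i$ at depth $i$, and $U=5L$ for $h_0$. For $k=0{:}K$, first interpolate $\ell_k$ with degree $2d$ on each of the $O(d)$ unit intervals of the range. By Equation~(\ref{eqn:leaf}), the error is $O(LW_k2^{-2d})$. This costs $O(d^3W_k)$, after which $h_k$ is evaluated in $O(d)$ operations with relative error $2^{-d}$. Apply Lemma~\ref{lem:table}.

At an inner node, evaluate $h_A(u)$ by the sum of Lemma~\ref{lem:quadrature}(ii). Its $O(d^2\sqrt{\Lambda_A})$ terms with $|z_j|\leq C_2d+1$ are read from the tables of the two children, in $O(d)$ operations each. The two tails are summed as geometric series, by Lemma~\ref{lem:quadrature}(i). All the terms are positive, so if the children have relative error $\eta$, the result has relative error $O(\eta+e^{-d})$. Lemma~\ref{lem:table} then builds the table of $A$ in $O(d^5\Lambda_A)$ operations.

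Each level multiplies the error by at most $Cd$, and $(Cd)^{2L+1}2^{-d}\leq e^{-3L}$ by the choice of $d$. The $\Lambda_A$ of one level sum to $O(LW)$, so the total cost is $O(d^5L^2W)=O(WL^8)$.
\end{proof}

\subsection{Computation of $Z$}
At the root we use $\Lambda\triangleq C_1LW$, $a\triangleq c_1\Lambda^{-1/2}$ and the grid $u_j\triangleq ja/d$.
\begin{lemma}
\label{lem:Z}
$Z$ is finite, and is computed with relative error $O(e^{-3L})$, hence at most $\varepsilon$, in $O(WL^8)$ operations.
\end{lemma}
\begin{proof}
For $u\leq u_-$, we have $\rho(u)=\mathcal{B}_{1:K}\,e^{\alpha_*u}(1+O(e^{-d}))$, provided $C_3\geq2$. For $u\geq3L$, Lemma~\ref{lem:regular}(i) gives
\begin{equation}
\label{eqn:tail}
(\log\rho)'(u)\leq CW-\delta e^u\leq-e^L
\end{equation}
Hence $Z$ is finite. The same lemma gives $|\rho(u+i\theta)|\leq C\rho(u-\theta^2)$ for all real $u$ and $|\theta|\leq a$. Hence $\frac{a}{d}\sum_j\rho(u_j)=Z(1+O(e^{-d}))$. The terms below $u_-$ are summed as a geometric series. By Equation~(\ref{eqn:tail}), those above $4L$ make up a fraction at most $\exp(-e^L)$ of the sum, and are dropped. The other $O(d^2\sqrt\Lambda)$ terms are read from the tables.
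\end{proof}

\subsection{Exact simulation}
\begin{lemma}
\label{lem:sample}
After a set-up of $O(WL^8)$ operations, an exact sample from $p/Z$ costs $O(K)$ expected operations.
\end{lemma}
\begin{proof}
Draw the value of the root from $\rho/Z$. At an inner node $A$ with value $u$, draw $z$ from $J(u,\cdot)/h_A(u)$, and give the children the values $u+\log\tau$ and $u+\log(1-\tau)$. Return the exponentials of the values of the leaves. In the product of these densities, the functions $h_A$ of the inner nodes cancel, and $\delta s$ plus the terms $e^uD(w)$ of all the inner nodes telescopes to $sE(t)$. By Equation~(\ref{eqn:factorised}), the output has density $p/Z$. It remains to perform each of these $K$ draws exactly, in constant expected time. We use rejection.

\emph{Envelope at an inner node.} Let $[v_0,v_1]$ be a cell of the table of $A$, with affine function $\lambda$. By Lemma~\ref{lem:quadrature}(iii), for $u$ in that cell and $z\in[z_j,z_{j+1}]$,
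\[
J(u,z)e^{-\lambda(u)}\leq C\sum_{i=0,1}e^{-\lambda(v_i)}\big(J(v_i-1/\Lambda_A,z_j)+J(v_i-1/\Lambda_A,z_{j+1})\big)
\]
The right-hand side is a step function of $z$ which does not depend on $u$. By Lemmas~\ref{lem:regular}(ii), \ref{lem:quadrature}(ii) and~\ref{lem:table}(i), its integral is at most $C$, while that of the left-hand side is at least $c$. This remains true if each $J$ on the right is replaced by twice its computed value, with the tails continued geometrically as in Lemma~\ref{lem:quadrature}(i). The resulting envelope is sampled in constant time, by the alias method (Section~III.4 in~\cite{devroye}) and by inversion in the tails. Preparing it for all the cells costs $O(d^4\Lambda_A)$.

For $u\leq u_-$, Lemma~\ref{lem:regular}(iii) shows that $J(u,z)e^{-\alpha_Au}$ is within a factor $2$ of a function of $z$ alone. A multiple of the envelope at $u_-$ therefore serves there too.

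\emph{Envelope at the root.} The proof of Lemma~\ref{lem:quadrature}(iii), with $h_0h_{1:K}$ for $\Phi$ and the constant $\delta$ for $G$, gives $\rho(u)\leq C(\rho(u_j-1/\Lambda)+\rho(u_{j+1}-1/\Lambda))$ when $u\in[u_j,u_{j+1}]$ and $u\leq4L$. This step function has integral $O(Z)$ by the trapezoidal rule, and is prepared in the same way. For $u>4L$, use $e^{-(u-4L)}$ times twice the computed value of $\rho(4L)$. By Equation~(\ref{eqn:tail}), this dominates $\rho$ and has integral $O(\exp(-e^L))Z$.

\emph{Acceptance test.} Each draw thus takes $O(1)$ trials on average. A trial compares a uniform variable $V$ with a number in $[0,1]$, which is an explicit multiple of a product of two of the functions $h_A$. We compare $V$ with the \emph{true} number, using shrinking enclosures of it and stopping as soon as $V$ falls outside the current one. This is the series method (Section~IV.5 in~\cite{devroye}).

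First use the tables with $n=1,2,\ldots,d$. Stage $n$ costs $O(n)$ and gives an enclosure of width $O(2^{-n}+e^{-3L})$. Then, for $i=1,2,\ldots$, rebuild the tables with $2^iL$ in place of $L$. The functions $h_A$ do not depend on $L$, so this gives an enclosure of width $O(\exp(-3\cdot2^iL))$. A stage is reached only if $V$ lies in the previous enclosure. Since $W\leq e^L$, the expected cost of the test is of order
\[
\sum_{n=1}^dn(2^{-n}+e^{-3L})+\sum_{i\geq1}W(2^iL)^8\exp(-3\cdot2^{i-1}L)=O(1)
\]
Values decrease along the tree, so the tables cover every node when the root value is at most $4L$. If a value $u>4L$ is proposed at the root, redo the set-up with $u$ in place of $L$, and use it for that test and for the descent if the value is accepted. The conditional laws of $w$ do not depend on $L$, so exactness is preserved. The expected extra cost is of order $\exp(-e^L)\int_{4L}^\infty Wu^8e^{-(u-4L)}\dd u=O(1)$. By Wald's identity, each of the $K$ draws has expected cost $O(1)$.
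\end{proof}

\section{The case of a large shape $m$}
\label{sec:large}
We return to a proper $\mbeta(m,r)$. Let $C_5$ be a large constant. If $m<C_5L$, then $W=O(KL)$, and Theorem~\ref{thm:boojum} follows from Theorem~\ref{thm:extended}. We now assume $m\geq C_5L$.

\subsection{Reduction to one variable}
Let $\sigma(\xi)\triangleq\Psi'(\xi)^{-1/2}$, $\chi(\xi)\triangleq\xi\Psi(\xi)-\log\Gamma(\xi)$ and
\[
Q(\xi,y)\triangleq\log\Gamma(\xi+\sigma y)-\log\Gamma(\xi)-\sigma y\Psi(\xi)
\hspace{1cm}
f_+(\xi,y)\triangleq e^{-mQ(\xi,y)}
\hspace{1cm}
f_-(\xi,y)\triangleq e^{mQ(\xi,iy)}
\]
For $\xi>0$, set $f_+=0$ where $\xi+\sigma y\leq0$, and let $I_\pm(\xi)\triangleq\int_{\mathbb{R}}f_\pm(\xi,y)\dd y$.

We need a few properties of $\Psi'(x)=\sum_{n\geq0}(x+n)^{-2}$. When $|\arg x|\leq\frac\pi6$, the real part of each term is at least half its modulus. Hence, in that sector,
\begin{equation}
\label{eqn:trigamma}
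\Re\Psi'(x)>0\hspace{1.5cm}|\sigma(x)|\leq\sqrt2\,|x|\hspace{1.5cm}|x\Psi''(x)|\leq4|\Psi'(x)|
\end{equation}
On $\mathbb{R}_+$, we have $\Psi'(x)\geq\max(x^{-1},x^{-2})$, the function $x^2\Psi'(x)$ is increasing, and $x\Psi'(x)=\int_0^\infty e^{-v}\frac{v/x}{1-e^{-v/x}}\dd v$ is decreasing.
\begin{lemma}
\label{lem:saddle}
The following hold uniformly in $\xi$.
\begin{itemize}
\item[(i)] For $\xi>0$ and real $y$: $\;f_+\leq e^{-cm\min(y^2,|y|)}$ and $|f_-|\leq(1+y^2)^{-m/2}$.
\item[(ii)] There are holomorphic functions $\tilde I_\pm$ on $|\arg\xi|<\frac{\pi}{12}$ with $|\tilde I_\pm\sqrt{m/2\pi}-1|\leq\frac12$, such that $I_\pm=\tilde I_\pm(1+O(e^{-11L}))$ on $\mathbb{R}_+$. A fixed quadrature rule with $O(L)$ nodes gives $I_\pm$ with that accuracy.
\item[(iii)] For $\xi>0$ and any $0<\eta<1$, $I_\pm(\xi)$ is computed with relative error $\eta$ in $O(m\eta^{-2/3})$ operations.
\end{itemize}
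\end{lemma}
\begin{proof}
We have $\partial_y^2Q=\Psi'(\xi+\sigma y)/\Psi'(\xi)$. By Equation~(\ref{eqn:trigamma}), for $|\arg\xi|<\frac\pi{12}$ and complex $|y|\leq c$,
\begin{equation}
\label{eqn:cubic}
Q(\xi,y)=\tfrac12y^2+O(|y|^3)
\end{equation}
(i) The bound on $f_+$ follows from this and the convexity of $Q$ in $y$. The bound on $f_-$ follows from $|\Gamma(\xi)/\Gamma(\xi+iv)|^2=\prod_{n\geq0}(1+v^2/(\xi+n)^2)\geq1+v^2\Psi'(\xi)$.

(ii) Let $\tilde I_\pm$ be the integral of $f_\pm$ over $[-Y,Y]$, where $Y\triangleq C\sqrt{L/m}$. By (i), the constant can be chosen so that, for $\xi>0$, the rest of the integral is $O(e^{-11L}m^{-1/2})$. Then take $C_5$ large enough for Equation~(\ref{eqn:cubic}) to hold on the disc $|y|\leq2Y$, with remainder at most $\frac14|y|^2$. On $[-Y,Y]$ we get $|f_\pm-e^{-my^2/2}|\leq Cm|y|^3e^{-my^2/4}$, which integrates to $O(1/m)$. This gives the estimate of $\tilde I_\pm$. On the disc, $|f_\pm|\leq e^{CL}$, so it suffices to integrate a Chebyshev interpolant of degree $O(L)$.

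(iii) We claim that $\int|\partial_y^2f_\pm|\dd y\leq Cm$. Since $|\Psi'(\xi+iv)|\leq\Psi'(\xi)$, we have $|\partial_y^2f_-|\leq(m^2y^2+m)|f_-|$, and the claim for $f_-$ follows from (i). For $f_+$, let $x=\xi+\sigma y$. The properties of $\Psi'$ give $\partial_y^2Q\leq\max(1,\xi^2/x^2)$ and $Q\geq\max(0,\log(\xi/x)-1)$, hence $\partial_y^2Q\leq e^{2+2Q}$. As $\partial_y^2f_+$ has integral $0$ and negative part at most $m(\partial_y^2Q)f_+$, we get $\int|\partial_y^2f_+|\leq2e^2m\int e^{-(m-2)Q}\leq Cm$.

By (i), $|f_\pm|\leq C(1+|y|)^{-10}$. Let $\eta'\triangleq c\eta/\sqrt m$. The composite trapezoidal rule on $|y|\leq\eta'^{-1/9}$ with step at most $\sqrt{\eta'/m}$ then has absolute error $O(\eta')$, and uses $O(m\eta^{-2/3})$ nodes.
\end{proof}
The next lemma makes the coordinates conditionally independent. For integer $m$, it amounts to the Gamma auxiliary variables of~\cite{he,hamura}, of which only the product is kept. For real $u$, define $\xi_0\triangleq e^u$, define $\xi_k$ by $\Psi(\xi_k)=\Psi(\xi_0)-r_k/m$, and let
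\[
\Pi(u)\triangleq\frac{m\xi_0}{2\pi\sigma(\xi_0)}\,e^{-m\chi(\xi_0)}I_-(\xi_0)\prod_k\sigma(\xi_k)\,e^{m\chi(\xi_k)}I_+(\xi_k)
\]
\begin{lemma}
\label{lem:mixture}
We have $Z=\int\Pi(u)\dd u$. Let $u$ have density $\Pi/Z$ and, given $u$, let the $y_k$ be independent with densities proportional to $f_+(\xi_k,\cdot)$. Then $(\xi_k+\sigma(\xi_k)y_k)_{k=1:K}$ has distribution $\mbeta(m,r)$.
\end{lemma}
\begin{proof}
For every $m>0$, there is a continuous function $\nu\geq0$ with $\int_{\mathbb{R}}e^{sv}\nu(v)\dd v=\Gamma(s)^m$ whenever $\Re s>0$. This is Urbanik's semigroup in logarithmic coordinates~\cite{berg}. Hence $p(x)$ is the marginal of $\nu(v)\prod_ke^{(v-r_k)x_k}\Gamma(x_k)^{-m}$. Put $v=m\Psi(\xi_0)$ and $x_k=\xi_k+\sigma(\xi_k)y_k$. The $k$-th factor becomes $e^{m\chi(\xi_k)}f_+(\xi_k,y_k)$, and $\dd v=m\xi_0\sigma(\xi_0)^{-2}\dd u$. Fourier inversion on the line $\Re s=\xi_0$ gives $\nu(v)=\frac{\sigma(\xi_0)}{2\pi}e^{-m\chi(\xi_0)}I_-(\xi_0)$.
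\end{proof}

\subsection{Integration and simulation}
\begin{lemma}
\label{lem:polynomial}
There is $U=O(L)$ such that:
\begin{itemize}
\item[(i)] for $\pm u\geq U$, we have $\Pi(u)\leq\Pi(\pm4L)e^{5L-|u|}$, and this bound has integral at most $e^{-9L}Z$ over $|u|\geq U$;
\item[(ii)] in $O(KL^3)$ operations, one computes a function $q$ on $[-U,U]$, made of $O(L)$ polynomial pieces of degree $O(L)$, with $|q-\log\Pi|\leq e^{-9L}$, and $|q|,|q'|\leq e^{CL}$ on each piece.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g(u)\triangleq e^u\Psi'(e^u)$. The function $\log\xi_k$ of $u$ solves the differential equation $(\log\xi_k)'=g(u)/g(\log\xi_k)$. On the real axis, the right-hand side lies in $(0,1]$, because $\xi_k\leq\xi_0$ and $g$ is decreasing. By Equation~(\ref{eqn:trigamma}), $|(\log g)'|\leq5$ on $|\Im u|\leq\frac\pi6$. Hence the right-hand side is bounded by $e^{5/2}$ when both arguments move by at most $\frac14$ in the complex plane. By Cauchy's existence theorem, $\log\xi_k$ extends holomorphically to a strip $|\Im u|<c$, where it stays within $\frac14<\frac\pi{12}$ of its value at $\Re u$.

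Let $\tilde\Pi$ be $\Pi$ with $\tilde I_\pm$ in place of $I_\pm$. On the real axis, $\Pi=\tilde\Pi(1+O(e^{-10L}))$. The inequalities $\Psi'(x)\geq x^{-2}$, $\Psi(x)<\log x$ and, for $x>1$, $\Psi(x)>\log(x-1)$ give
\begin{equation}
\label{eqn:xi}
\frac{1}{\xi_k}\leq\frac{1}{\xi_0}+\frac{r_k}{m}
\hspace{2cm}
\xi_k\leq1+e^{-r_k/m}\xi_0
\end{equation}
In particular $|\log\xi_k|\leq C(L+|u|)$. Hence $\log\tilde\Pi$ is holomorphic in the strip and bounded there by $e^{C(L+|u|)}$.

(i) By Lemma~\ref{lem:saddle}(ii), $\log\Pi$ is within $O(K)$ of the function $S$ obtained from it by replacing each $I_\pm$ with $\sqrt{2\pi/m}$. Since $\chi'(\xi)=\xi\Psi'(\xi)$, Equation~(\ref{eqn:trigamma}) gives
\[
S'(u)=m\,\xi_0\Psi'(\xi_0)\Big(\sum_k\xi_k-\xi_0\Big)+O(K)
\]
\begin{itemize}
\item If $u\leq-4L$, Equation~(\ref{eqn:xi}) gives $\xi_k\geq\frac34\xi_0$, so the bracket is at least $K\xi_0/4$. As $\xi_0^2\Psi'(\xi_0)\geq1$, we get $S'\geq K$.
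\item If $u\geq4L$, the bracket is at most $K-(1-e^{-\delta/m})\xi_0\leq-K$, because $\delta/m\geq e^{-2L}$. As $\xi_0\Psi'(\xi_0)\geq1$, we get $S'\leq-K$.
\end{itemize}
Hence $\Pi(u)\leq\Pi(\pm4L)e^{CK-K(|u|-4L)}\leq\Pi(\pm4L)e^{5L-|u|}$ for $\pm u\geq5L$. By Cauchy's estimate, $\log\tilde\Pi$ is $e^{CL}$-Lipschitz on $[-5L,5L]$, so $\Pi(\pm4L)\leq e^{CL}Z$. Thus (i) holds when $U$ is a large enough multiple of $L$.

(ii) Cut $[-U,U]$ into intervals of small constant length, and interpolate $\log\tilde\Pi$ on each with degree $O(L)$. By Lemma~\ref{lem:saddle}(ii), each of the $O(L^2)$ values is obtained within $O(e^{-10L})$ in $O(KL)$ operations. The bound on $q'$ follows from that on $q$ by Markov's inequality for polynomials.
\end{proof}
\begin{lemma}
\label{lem:large}
Theorem~\ref{thm:boojum} holds when $m\geq C_5L$.
\end{lemma}
\begin{proof}
On a subinterval of a piece, the extrema of $q$ are found within $e^{-L}$ in $O(L^3)$ operations, by bisection on the value and Sturm's theorem. Errors of that size only affect the constants below. Let $q^*\triangleq\max q$. The bound on $q'$ gives $e^{q^*}\leq e^{CL}Z$, so we can choose $M=O(L)$ with $Ue^{q^*-M}\leq e^{-9L}Z$.

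Starting from the pieces of $q$, call an interval \emph{low} if $q<q^*-M$ on it. Otherwise, call it \emph{flat} if $q$ oscillates by at most $1/L$ on it. Bisect every interval which is neither. On a bisected interval, $\max(q,q^*-M-1)$ varies by at least $1/L$. The total variation of that function within the pieces is $O(L^3)$, since $q$ has $O(L^2)$ monotone stretches. Hence each generation contains $O(L^4)$ intervals. The bound on $q'$ stops the process after $O(L)$ generations, so there are $O(L^5)$ intervals in all.

The low intervals and the two tails contribute $O(e^{-9L})Z$ to the integral. On a flat interval with midpoint $v$, replace $e^{q-q(v)}$ by its Taylor polynomial of order $O(L)$ in $q-q(v)$, and integrate the result exactly, in $O(L^4)$ operations. This gives $Z$ with relative error $O(e^{-9L})$ in $O(KL^3+L^9)$ operations.

To draw $u$ from $\Pi/Z$, use rejection. The envelope is $\exp(\max q+1/L)$ on each interval, and twice the computed bound of Lemma~\ref{lem:polynomial}(i) on the tails. It has integral $O(Z)$, and is sampled in constant time by the alias method. On a flat interval, the acceptance ratio is at least $1-C/L$. Hence $q$ needs to be evaluated, at cost $O(L)$, only with probability $O(1/L)$, and the test then remains undecided with probability $O(e^{-9L})$. In that event, compute $\Pi(u)$ with relative errors $\eta=2^{-i}e^{-9L}$, for $i=1,2,\ldots$, until the test is decided. By Lemma~\ref{lem:saddle}(iii), such a stage costs $O(mK^2\eta^{-2/3})=O(e^{3L}\eta^{-2/3})$, and it is reached with probability $O(\eta)$. The expected cost is therefore $O(1)$. A proposal in a low interval or in a tail has probability $O(e^{-9L})$. It is decided in the same way starting from $\eta=\frac12$, at expected cost $O(e^{3L})$. Hence $u$ is drawn exactly in $O(1)$ expected operations.

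Finally, by Lemma~\ref{lem:saddle}, $f_+(\xi_k,y)\leq Ce^{-c\sqrt m|y|}$ and $I_+(\xi_k)\geq c/\sqrt m$. Hence each $y_k$ is drawn in $O(1)$ expected operations by rejection from a Laplace distribution. Lemma~\ref{lem:mixture} completes the proof.
\end{proof}

\end{document}
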